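# A SHORT PROOF OF BELIEF CONVERGENCE IN DISTRIBUTED SEQUENTIAL ESTIMATION OF LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we revisit a theorem of Wang and Djurić on agents that estimate the parameters of a Gaussian linear model by running consensus. The theorem says that, for bounded regressors, the Kullback-Leibler divergence between an agent's belief and the posterior of a fusion center tends to zero. We give a short, self-contained proof in two steps: (a) the divergence is controlled by one deterministic scalar, and (b) the squares of these scalars are dominated by a telescoping series. The convergence holds almost surely and in mean square. We assume deterministic bounded regressors, the usual conditions on the consensus weights, and that the posterior of the fusion center is eventually proper, without which the divergence is undefined. No growth of the information matrix is required.

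***Index Terms*—** Distributed estimation, running consensus, Kullback-Leibler divergence, weighted least squares

## 1. INTRODUCTION

In this paper we give a simple proof of the main result of Wang and Djurić [1, Theorem 2]. In their setting, each agent of a network takes noisy linear measurements of a fixed vector and averages its statistics with those of its neighbors once per measurement. The result is that, when the regressors are bounded, every agent's Gaussian belief approaches the centralized posterior in Kullback-Leibler (KL) divergence.

The method of [1] builds on running consensus [2] and linear averaging [3]. Its authors later studied a model with unknown noise covariances [4]. For related algorithms, asymptotic efficiency is shown in [5], and bounds on the estimation error and regret are given in [6]. The only earlier argument we know for the present theorem is the one in [1], and we compare with it.

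That argument treats the errors of two statistics separately. It relies on the unbounded growth of the centralized statistics, on the consistency of the centralized estimate, and on the boundedness of the data. The first two do not follow from the hypotheses, and the third generally fails for Gaussian noise. It also deduces convergence of the divergence from that of the difference of the means and the ratio of the precisions, which alone is not enough (see Section 5). Our proof needs none of these steps. It follows a single scalar and sums a single telescoping series.

Both of our tools have precedents. Expressing the effect of reweighted observations through least squares residuals is standard in regression diagnostics [7]. The telescoping step is a matrix form of the Abel-Dini argument for series. For rank-one increments, it corresponds to the case $p=2$ of the estimate behind the generalized elliptical potential lemma of [8]. We prove directly what we use of both.

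Sections 2 and 3 recall the model and the method. Section 4 contains the proof, Section 5 works out an example, and Section 6 concludes.

## 2. PROBLEM STATEMENT

At each time $t\in\mathbb N^+$, agent $A_j$, $j\in\{1,\dots,N\}$, observes

$$
\mathbf y_j[t]=\mathbf H_j[t]\boldsymbol\theta+\mathbf w_j[t], \tag{1}
$$

where $\boldsymbol\theta\in\mathbb R^K$ is unknown and $\mathbf H_j[t]\in\mathbb R^{M\times K}$ is deterministic. The noise vectors $\mathbf w_j[t]\sim\mathfrak N(\mathbf 0,\boldsymbol\Sigma_j)$ are Gaussian and independent across agents and times, and each $\boldsymbol\Sigma_j$ is positive definite. Let

$$
\mathbf P_j[t]=\mathbf H_j[t]^\top\boldsymbol\Sigma_j^{-1}\mathbf H_j[t],\qquad
\mathbf s_j[t]=\mathbf H_j[t]^\top\boldsymbol\Sigma_j^{-1}\mathbf y_j[t].
$$

A fusion center with a flat prior forms

$$
\mathbf D_{fc}[t]=\sum_{\tau=1}^t\sum_{j=1}^N\mathbf P_j[\tau],\qquad
\boldsymbol\eta_{fc}[t]=\sum_{\tau=1}^t\sum_{j=1}^N\mathbf s_j[\tau]. \tag{2}
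$$

Its posterior is $\beta_{fc}[t]=\mathfrak N(\widehat{\boldsymbol\theta}_{fc}[t],\mathbf D_{fc}^{-1}[t])$, where $\widehat{\boldsymbol\theta}_{fc}[t]=\mathbf D_{fc}^{-1}[t]\boldsymbol\eta_{fc}[t]$. For this to be defined, $\mathbf D_{fc}[t_0]$ must be invertible at some time $t_0$. This is implicit in [1], and we assume it. Then $\mathbf D_{fc}[t]$ is invertible for all $t\ge t_0$.

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\preceq$ for the positive semidefinite order.

## 3. DISTRIBUTED ESTIMATION

In the method of [1], agent $A_i$ starts with zero statistics and computes

$$
\mathbf D_i[t]=\sum_{j=1}^N q_{i,j}\mathbf D_j[t-1]+N\mathbf P_i[t],\qquad
\boldsymbol\eta_i[t]=\sum_{j=1}^N q_{i,j}\boldsymbol\eta_j[t-1]+N\mathbf s_i[t]. \tag{3}
$$

Its belief is $\beta_i[t]=\mathfrak N(\widehat{\boldsymbol\theta}_i[t],\mathbf D_i^{-1}[t])$, where $\widehat{\boldsymbol\theta}_i[t]=\mathbf D_i^{-1}[t]\boldsymbol\eta_i[t]$. With $\mathbf J=\mathbf 1\mathbf 1^\top/N$ and $\rho$ denoting the spectral radius, the weight matrix $\mathbf Q=(q_{i,j})$ satisfies

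$$
\mathbf 1^\top\mathbf Q=\mathbf 1^\top,\qquad \mathbf Q\mathbf 1=\mathbf 1,\qquad \rho(\mathbf Q-\mathbf J)<1. \tag{4}
$$

In [1], $\mathbf Q$ is also symmetric and nonnegative, but we do not use this.

Fix an agent $A_i$. By (3), at time $t$ it gives $\mathbf P_j[\tau]$ and $\mathbf s_j[\tau]$ the weight $1+e_j[t-\tau]$, where $e_j[k]=N(\mathbf Q^k-\mathbf J)_{i,j}$. As in [3], the relations $\mathbf Q\mathbf J=\mathbf J\mathbf Q=\mathbf J^2=\mathbf J$ give $\mathbf Q^k-\mathbf J=(\mathbf Q-\mathbf J)^k$ for $k\ge1$. This decays geometrically by (4), so

$$
c=\sum_{k=0}^\infty\sum_{j=1}^N e_j[k]^2<\infty. \tag{5}
$$

For a given $t$, stack the blocks $\boldsymbol\Sigma_j^{-1/2}\mathbf H_j[\tau]$, for $j\le N$ and $\tau\le t$, into a matrix $\mathbf X$. Stack the vectors $\boldsymbol\Sigma_j^{-1/2}\mathbf y_j[\tau]$ in the same order into $\mathbf z\sim\mathfrak N(\mathbf X\boldsymbol\theta,\mathbf I)$. Let $\boldsymbol\Delta$ be the diagonal matrix with blocks $e_j[t-\tau]\mathbf I_M$. Omitting the time index, we have

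$$
\begin{aligned}
\mathbf D_{fc}&=\mathbf X^\top\mathbf X, & \boldsymbol\eta_{fc}&=\mathbf X^\top\mathbf z,\\
\mathbf D_i&=\mathbf X^\top(\mathbf I+\boldsymbol\Delta)\mathbf X,\qquad & \boldsymbol\eta_i&=\mathbf X^\top(\mathbf I+\boldsymbol\Delta)\mathbf z.
\end{aligned} \tag{6}
$$

## 4. ANALYSIS

We begin with the unbiasedness result of [1], which can be read off from (6).

**Theorem 1** *Whenever $\mathbf D_i[t]$ is invertible, $\mathbb E\,\widehat{\boldsymbol\theta}_i[t]=\boldsymbol\theta$.*

*Proof:* By (6), $\mathbb E\,\boldsymbol\eta_i=\mathbf X^\top(\mathbf I+\boldsymbol\Delta)\mathbf X\boldsymbol\theta=\mathbf D_i\boldsymbol\theta$. □

We now turn to the main theorem. The divergence is a random variable, and [1] does not specify a mode of convergence. We obtain both almost sure and mean square convergence.

**Theorem 2** *Assume (1)–(4). Let the matrices $\mathbf H_j[t]$ be deterministic and bounded, and let $\mathbf D_{fc}[t_0]$ be invertible for some $t_0$. Then for every agent $A_i$, the belief $\beta_i[t]$ is defined for all large $t$, and*

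$$
\lim_{t\to\infty}D_{KL}\big(\beta_i[t]\,\big\|\,\beta_{fc}[t]\big)=0 \tag{7}
$$

*almost surely and in mean square.*

*Proof:* Denote the divergence by $d[t]$, and let

$$
\mathbf R[t]=\mathbf X^\top\boldsymbol\Delta^2\mathbf X=\sum_{\tau=1}^t\sum_{j=1}^N e_j[t-\tau]^2\,\mathbf P_j[\tau]. \tag{8}
$$

For $t\ge t_0$, define the deterministic scalar $r[t]=\operatorname{tr}\big(\mathbf D_{fc}^{-1}[t]\mathbf R[t]\big)$.

*Step 1: if $r[t]\le 1/4$, then $\beta_i[t]$ is defined and $\mathbb E\,d[t]^2\le17\,r[t]^2$.*

Fix $t$. Replacing $\boldsymbol\theta$ by $\mathbf D_{fc}^{1/2}\boldsymbol\theta$ and $\mathbf X$ by $\mathbf X\mathbf D_{fc}^{-1/2}$ transforms both beliefs by the same invertible linear map, and it changes neither $d$ nor $r$. So we may assume $\mathbf X^\top\mathbf X=\mathbf I$. Then $r=\|\mathbf X^\top\boldsymbol\Delta\|^2$, and (6) gives

$$
\begin{aligned}
\mathbf F&:=\mathbf D_i-\mathbf I=\mathbf X^\top\boldsymbol\Delta\mathbf X,\\
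\mathbf v&:=\boldsymbol\eta_i-\mathbf D_i\widehat{\boldsymbol\theta}_{fc}=\mathbf X^\top\boldsymbol\Delta(\mathbf I-\mathbf X\mathbf X^\top)\mathbf z.
\end{aligned} \tag{9}
$$

The Gaussian vector $\mathbf v$ has zero mean because $(\mathbf I-\mathbf X\mathbf X^\top)\mathbf X=\mathbf 0$. Both $\mathbf X$ and $\mathbf I-\mathbf X\mathbf X^\top$ have operator norm at most one, so $\|\mathbf F\|^2\le r$ and $\mathbb E\|\mathbf v\|^2\le r$.

In particular, the eigenvalues $\lambda_k$ of $\mathbf F$ lie in $[-1/2,1/2]$. Hence $\mathbf D_i\succeq\mathbf I/2$ and $\widehat{\boldsymbol\theta}_i-\widehat{\boldsymbol\theta}_{fc}=\mathbf D_i^{-1}\mathbf v$. The formula for the divergence of two Gaussians and the inequality $\log(1+\lambda)\le\lambda$ yield

$$
\begin{aligned}
d&=\frac12\sum_{k=1}^K\Big(\log(1+\lambda_k)-\frac{\lambda_k}{1+\lambda_k}\Big)+\frac12\|\mathbf D_i^{-1}\mathbf v\|^2\\
&\le\frac12\sum_{k=1}^K\frac{\lambda_k^2}{1+\lambda_k}+2\|\mathbf v\|^2\;\le\; r+2\|\mathbf v\|^2.
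\end{aligned} \tag{10}
$$

The coordinates of $\mathbf v$ satisfy $\mathbb E v_k^4=3(\mathbb E v_k^2)^2$, so the Cauchy-Schwarz inequality gives $\mathbb E\|\mathbf v\|^4\le3(\mathbb E\|\mathbf v\|^2)^2\le3r^2$. Squaring (10), we get $\mathbb E\,d^2\le(1+4+12)\,r^2$.

*Step 2: $\sum_{t\ge t_0}r[t]^2<\infty$.*

Since the regressors are bounded, $b=\sup_{j,\tau}\operatorname{tr}\mathbf P_j[\tau]$ is finite. From (5) and (8),

$$
\operatorname{tr}\mathbf R[t]\le bc,\qquad \sum_{u=1}^t\mathbf R[u]\preceq c\,\mathbf D_{fc}[t], \tag{11}
$$

the latter because each $\mathbf P_j[\tau]$ has total coefficient at most $c$ in the sum. Thus the positive definite matrix $\mathbf S_t=\mathbf D_{fc}[t_0]+\sum_{u=1}^t\mathbf R[u]$ satisfies $\mathbf D_{fc}^{-1}[t]\preceq(1+c)\,\mathbf S_t^{-1}$ for $t\ge t_0$.

Write $\mathbf R=\mathbf R[t]$. Substituting $\mathbf S_t=\mathbf S_{t-1}+\mathbf R$ and expanding, we find

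$$
\mathbf S_t\big(\mathbf S_{t-1}^{-1}-\mathbf S_t^{-1}\big)\mathbf S_t=\mathbf R+\mathbf R\,\mathbf S_{t-1}^{-1}\mathbf R\succeq\mathbf R. \tag{12}
$$

We apply the Cauchy-Schwarz inequality to $\mathbf R^{1/2}$ and $\mathbf S_t^{-1}\mathbf R^{1/2}$, and then use (11) and (12):

$$
\frac{r[t]^2}{(1+c)^2}\le\big(\operatorname{tr}(\mathbf S_t^{-1}\mathbf R)\big)^2
\le\operatorname{tr}(\mathbf R)\,\operatorname{tr}\big(\mathbf S_t^{-1}\mathbf R\,\mathbf S_t^{-1}\big)
\le bc\,\big(\operatorname{tr}\mathbf S_{t-1}^{-1}-\operatorname{tr}\mathbf S_t^{-1}\big). \tag{13}
$$

The right-hand side telescopes and the traces are positive, which proves Step 2.

By Step 2, $r[t]\le1/4$ from some deterministic time $t_1$ on. The two steps together give $\mathbb E\sum_{t\ge t_1}d[t]^2<\infty$. Hence $\mathbb E\,d[t]^2\to0$. The series is also finite almost surely, so $d[t]\to0$ almost surely. □

We remark that (10) and (11) give a rate as well. For $t\ge t_1$,

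$$
\mathbb E\,d[t]\le3\,r[t]\le\frac{3bc}{\lambda_{\min}(\mathbf D_{fc}[t])}, \tag{14}
$$

which is $O(1/t)$ when the smallest eigenvalue of $\mathbf D_{fc}[t]$ grows linearly.

The simulations in [1] use random regressors. If the regressors are independent of the noise, and the boundedness and invertibility hypotheses hold almost surely, then conditioning on them shows that (7) still holds almost surely.

## 5. AN EXAMPLE

In this section, we illustrate the theorem on a network where the divergence has a closed form. Let $N=2$, $K=M=1$, $\mathbf Q=\mathbf J$, $\boldsymbol\Sigma_1=\boldsymbol\Sigma_2=1$, and $\mathbf H_1[t]=\mathbf H_2[t]=h_t$ with $h_1\neq0$. Then

$$
\mathbf D_1[t]=\mathbf D_{fc}[t]=2\sum_{\tau=1}^th_\tau^2,\qquad
\boldsymbol\eta_1[t]-\boldsymbol\eta_{fc}[t]=\sqrt2\,h_t\xi_t,
$$

where the $\xi_t=(\mathbf w_1[t]-\mathbf w_2[t])/\sqrt2$ are independent standard Gaussians. For agent $A_1$, therefore,

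$$
d[t]=\frac12\,r[t]\,\xi_t^2,\qquad r[t]=\frac{h_t^2}{\sum_{\tau=1}^th_\tau^2}. \tag{15}
$$

In the first case, let $h_t=1$. Then $d[t]=\xi_t^2/(2t)$, so the order in (14) is attained. The limit (7) fails for some noise sequences, such as $\xi_t=\sqrt t$, so "almost surely" cannot be replaced by "always."

In the second case, let $h_t=1/t$. Now $\mathbf D_{fc}[t]$ stays bounded and the centralized estimate is not consistent. The argument of [1] does not apply, although the hypotheses of its theorem hold. Our proof covers this case.

In the third case, let $h_t=2^t$. Then $r[t]\to3/4$, and $d[t]$ does not tend to zero even in probability, so the boundedness hypothesis cannot simply be dropped. Here the two precisions are equal and $\widehat{\boldsymbol\theta}_1[t]-\widehat{\boldsymbol\theta}_{fc}[t]\to0$ almost surely. This shows that conditions (18) and (19) of [1] do not by themselves imply (7).

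## 6. CONCLUSION

An agent that uses running consensus solves the centralized least squares problem with perturbed weights, and the perturbations are square summable. We showed that this fact, one bound on the Gaussian divergence, and one telescoping sum prove the theorem of Wang and Djurić. For bounded deterministic regressors and an eventually proper centralized posterior, the divergence vanishes almost surely and in mean square, whether or not the parameters can be estimated consistently.
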